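\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\tlam}{\tilde\lambda}
\newcommand{\tth}{\tilde\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Determines the Variance Components?\\
A Short Proof via Leave-One-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a trained network vary with its training samples, label
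noise and initialization. For a two-layer linear network with a random
orthogonal first layer, Lin and Dobriban (2021) found the limits of all seven
terms in the corresponding analysis of variance (ANOVA). Their proof relies on
deterministic equivalents for Haar and sample covariance matrices.

We give a short, elementary proof of their theorem. We train the network twice,
sharing some sources of randomness and resampling the others. Leaving one
sample out of the normal equations gives a scalar linear equation for the
expected inner product of the two fits. This equation determines all seven
components.

The proof invokes no limit theorem from random matrix theory or free
probability. It needs four moments of the features in place of $8+\eta$, gives
an $O(n^{-1/2})$ error bound, and also applies to a fixed true parameter.
\end{abstract}

\section{Introduction}

A learning algorithm usually has several random inputs, and its test error
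reflects all of them. ANOVA splits the variance of a prediction into the effects
of the individual inputs and of their interactions. \citet[Theorem 2]{LD}
computed this split for ridge regression on a random $p$-dimensional projection
of $d$ features, when $p$, $d$ and the sample size $n$ grow proportionally.
Their formulas show that the interaction of samples and initialization can
exceed both main effects.

The difficulty is that each component involves a different partial average of
the fitted model. If these averages are computed as matrices, each needs its own
argument. In particular, the average over initializations is a Haar integral of
a matrix inverse.

In this work we avoid computing these matrices. Only the mean square of each
partial average is needed, and it equals the expected inner product of two
coupled fits. We show that this number satisfies a linear equation, in which the
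two initializations appear only through the overlap of their row spaces.

\subsection{Related Works}

\citet{LD} reduce their theorem to seven lemmas on matrix limits. Four are
proved for Gaussian data first. They are extended to other distributions using
generalized Marchenko--Pastur theorems, notably that of \citet{RM}, together
with an auxiliary regularization and a second-order deterministic equivalent.
Two more use the deterministic equivalent for Haar matrices of \citet{CHD},
followed by an analysis of its fixed-point system. The remaining one is a
separate estimate for the two components that vanish.

\citet{AP} independently studied the same decomposition, for Gaussian data and
nonlinear random features with Gaussian weights, using operator-valued free
probability. The shortest derivation of such formulas that we know of is the
$S$-transform calculation of \citet{AZP}. In a related direction, \citet{LPJBT}
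show that an asymptotically free sketch of a resolvent acts as a change of the
ridge penalty, and \citet{PL} deduce the risk of sketched ensembles. These
routes cover more general covariances and sketches than ours. They rest on
deterministic equivalents from free probability, which contain the main
difficulty. Our argument neither uses nor reproves an equivalent for the average
over the sketch.

The closest earlier formula to ours is due to \citet[Propositions 1 and 2]{RP}.
For Gaussian data, they express the joint error of two ridge fits through the
overlap of their feature masks. They use the replica method, and also derive the
result from the work of \citet{LGRSK}. Their isotropic case corresponds to
Theorem~\ref{thm:overlap} below with shared samples and labels, so we do not
claim that formula as new. See also \citet{LJB} for least squares ensembles, and
\citet{KPDTB} for fixed-point equations for the correlation of two subsampled
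estimators.

Our tools are classical. Computing ANOVA terms by freezing some inputs and
resampling the rest goes back to Sobol' \citep[see][]{Sobol}; coupled copies are
also used by \citet{AP}. Lemma~\ref{lem:quad} is the standard rank-one argument
for the equation of \citet{MP}, as in \citet{SB}, and we include its proof.
Leave-one-out analysis of high-dimensional regression appears in \citet{EBBLY},
and the related cavity method was applied to random linear features by
\citet{RoM}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the variance components theorem of Lin and Dobriban
(Theorem~\ref{thm:main}) from one scalar equation (Theorem~\ref{thm:overlap}).
The inputs are the Sherman--Morrison formula and two elementary moment bounds.
Gaussian and non-Gaussian data are treated together, and so are all seven
components. Complete proofs are in Appendix~\ref{app}.
\item The same argument weakens the moment assumption and gives a rate. It also
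covers a fixed true parameter and random selection of features
(Corollary~\ref{cor}).
\end{enumerate}

\subsection{Highlights and Implications}

\paragraph{The initialization enters through one number.}
Let $\pi=p/d$. A projection of rank $p$ has normalized overlap $\pi$ with
itself, and about $\pi^2$ with an independent uniform copy. Averaging the
predictor over initializations amounts to replacing the first number by the
second.

\paragraph{The adjusted penalty is a change of variables.}
The original formulas involve a second ridge parameter $\tlam$, which arose from
the Haar fixed-point system. Here it plays no part in the probabilistic
argument. It appears only when we translate the answer into the original
notation.

\section{ANOVA for a Two-layer Linear Network}

\subsection{Setup}\label{sec:setup}

The matrix $X\in\R^{n\times d}$ has rows $x_1^\top,\dots,x_n^\top$. Its entries
are i.i.d.\ with mean zero, variance one, and fourth moment at most
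$\kappa<\infty$. The labels are $y_j=x_j^\top\theta+\ep_j$, or $Y=X\theta+\Ep$,
where $\theta\sim\N(0,\alpha^2I_d/d)$ and $\Ep\sim\N(0,\sigma^2I_n)$. The first
layer $W\in\R^{p\times d}$, $p\le d$, is uniform among matrices with
$WW^\top=I_p$. The test point $x$ has the law of $x_1$, and $X,\Ep,W,\theta,x$
are independent.

For a fixed $\lam>0$, the second layer $\hat\beta$ minimizes
$n^{-1}\|Y-XW^\top\beta\|^2+\lam\|\beta\|^2$. The prediction is
$\hat f(x)=(Wx)^\top\hat\beta=x^\top w$, where
\[
w=W^\top\hat\beta=\frac{CX^\top Y}{n},\qquad
C=W^\top\Big(\frac{WX^\top XW^\top}{n}+\lam I_p\Big)^{-1}W .
\]
We write $P=W^\top W$ for the projection onto the row space of $W$.

\subsection{Variance Components and the Main Result}

Label the samples $X$, label noise $\Ep$ and initialization $W$ by $s$, $l$ and
$i$. For a set of sources $U\subseteq\{s,l,i\}$, put
\[
H_U=\E\Big[\big(\E[\hat f(x)\mid\theta,x,\text{the sources in }U]\big)^2\Big].
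\]
Then $H_U-H_\emptyset$ is the variance explained by $U$, averaged over $\theta$
and $x$. The variance components are defined by
$H_U-H_\emptyset=\sum_{\emptyset\ne T\subseteq U}V_T$. Equivalently,
\begin{equation}\label{eq:mobius}
V_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}H_T,\qquad U\neq\emptyset .
\end{equation}

\begin{definition}[Resolvent moments]\label{def}
Let $\theta_k(\ga,\lam)=\int(u+\lam)^{-k}\,dF_\ga(u)$ for $k=1,2$, where $F_\ga$
is the Marchenko--Pastur law with ratio $\ga$. Given $\pi\in(0,1]$ and
$\delta>0$, set $\ga=\pi\delta$,
\[
\tlam=\lam+\frac{1-\pi}{2\pi}
\Big[\lam+1-\ga+\sqrt{(\lam+\ga-1)^2+4\lam}\Big],
\]
and abbreviate $\theta_k=\theta_k(\ga,\lam)$ and
$\tth_k=\theta_k(\delta,\tlam)$.
\end{definition}

\noindent{\bf Remark.} We use $F_\ga$ only through
$\theta_2=-\partial_\lam\theta_1$ and the classical fact that $\theta_1$ is the
positive root of $\lam\ga\theta_1^2+(\lam+1-\ga)\theta_1=1$
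\citep[Section 3.3]{BS}. Solving for $1/\theta_1$ shows that the square bracket
above equals $2/\theta_1$. Define
\[
m=1-\lam\theta_1,\qquad b=\frac1{1+\ga\theta_1}.
\]
The quadratic is the first of the following identities, and the other two follow
from it:
\begin{equation}\label{eq:scalars}
(\lam+b)\theta_1=1,\qquad m=b\theta_1,\qquad b=1-\ga m .
\end{equation}
In particular, $\theta_1<1/\lam$ and $0<m<\min(1,1/\ga)$.

\begin{theorem}[Variance components]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $n,p,d\to\infty$ with
$p/d\to\pi\in(0,1]$ and $d/n\to\delta\in(0,\infty)$. Then $V_l\to0$,
$V_{li}\to0$, and
\begin{align*}
V_s&\to\alpha^2\big[1-2\tlam\tth_1+\tlam^2\tth_2-\pi^2(1-\lam\theta_1)^2\big],\\
V_i&\to\alpha^2\pi(1-\pi)(1-\lam\theta_1)^2,\\
V_{sl}&\to\sigma^2\delta(\tth_1-\tlam\tth_2),\\
V_{si}&\to\alpha^2\big[\pi\big(1-2\lam\theta_1+\lam^2\theta_2
 +(1-\pi)\delta(\theta_1-\lam\theta_2)\big)\\
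&\qquad\quad-\pi(1-\pi)(1-\lam\theta_1)^2-1+2\tlam\tth_1-\tlam^2\tth_2\big],\\
V_{sli}&\to\sigma^2\delta\big[\pi(\theta_1-\lam\theta_2)-(\tth_1-\tlam\tth_2)\big].
\end{align*}
If the limits are evaluated at $\pi=p/d$ and $\delta=d/n$, every error is
$O(n^{-1/2})$.
\end{theorem}

Here and below, implied constants depend only on $\lam$ and on upper bounds for
$\alpha$, $\sigma$, $\kappa$ and $d/n$. These are the limits that \citet{LD}
obtained under a finite moment of order $8+\eta$.

\subsection{One Equation for All Components}

Fix $U$. Form $(X',\Ep',W')$ by keeping the sources in $U$ and replacing the
others by independent copies. Primes denote quantities computed from this
triple, with the same $\theta$. Given $\theta$, $x$ and the sources in $U$, the
predictions $x^\top w$ and $x^\top w'$ are i.i.d. Hence
\begin{equation}\label{eq:freeze}
H_U=\E[(x^\top w)(x^\top w')]=\E\ip{w}{w'} .
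\end{equation}
Let $\one_s$ and $\one_l$ be the indicators of $s\in U$ and $l\in U$.

\begin{theorem}[Overlap equation]\label{thm:overlap}
Take $\pi=p/d$ and $\delta=d/n$. Set $\rho=\pi$ if $i\in U$, and $\rho=\pi^2$
otherwise. For every $U\subseteq\{s,l,i\}$,
\begin{equation}\label{eq:key}
H_U=\rho m^2\Big\{\alpha^2
+\one_s\,\delta\big[H_U+\alpha^2(1-2\pi m)+\one_l\,\sigma^2\big]\Big\}
+O(n^{-1/2}).
\end{equation}
\end{theorem}

\noindent{\bf Remark.} On average over the data, the fit is close to $mP\theta$.
This accounts for the term $\rho m^2\alpha^2$. In addition, a shared sample
moves each fit in proportion to its prediction error on that sample. The square
bracket approximates the covariance of the two errors, which involves $H_U$
again.

\subsection{Further Properties}

\begin{corollary}[Fixed parameter and feature selection]\label{cor}
Theorems~\ref{thm:main} and~\ref{thm:overlap} remain true after either or both
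of the following changes: $\theta$ is any deterministic vector of norm $\alpha$;
$W$ selects $p$ of the $d$ coordinates uniformly at random.
\end{corollary}

For Gaussian $\theta$ we have $\|\theta\|\to\alpha$ almost surely. Thus the
components computed conditionally on $\theta$ have the same limits almost
surely. \citet{LD} showed this for Gaussian $X$.

\appendix
\section{Proofs}\label{app}

We first derive Theorem~\ref{thm:overlap} from three short lemmas and deduce
Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{app:lemmas}.

Throughout, $\pi=p/d$, $\delta=d/n$ and $\ga=p/n$. This suffices because the
limits in Theorem~\ref{thm:main} are continuous in $(\pi,\delta)$. For scalars
or vectors, random or not, we write
\[
\xi\approx\zeta\quad\text{if}\quad\E\|\xi-\zeta\|^2=O(1/n).
\]
This relation is preserved by averages, Lipschitz maps and multiplication by
bounded random variables. By Cauchy--Schwarz, it implies
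$\E\ip\xi\eta\approx\E\ip\zeta\eta$ whenever $\E\|\eta\|^2=O(1)$.

\subsection{Proof of Theorem~\ref{thm:overlap}}

Let $C_j$ be $C$ with $X^\top X$ replaced by $X^\top X-x_jx_j^\top$, and put
$q_j=x_j^\top C_jx_j/n\ge0$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
C=C_j-\frac{C_jx_jx_j^\top C_j}{n(1+q_j)},\qquad Cx_j=\frac{C_jx_j}{1+q_j}.
\end{equation}
Let $w_-=C_1\sum_{j\ge2}x_jy_j/n$ be the fit without the first sample. Its error
on that sample is $r=y_1-x_1^\top w_-=x_1^\top(\theta-w_-)+\ep_1$. By
\eqref{eq:sm},
\begin{equation}\label{eq:loo}
w=w_-+\frac{r}{1+q_1}\,\frac{C_1x_1}{n},\qquad
y_1-x_1^\top w=\frac{r}{1+q_1}.
\end{equation}

\begin{lemma}[Behavior of the projections]\label{lem:proj}
We have $\E P=\pi I_d$, $\E PP'=\rho I_d$, and $\tr(PP')/n\approx\delta\rho$.
\end{lemma}

\begin{lemma}[Behavior of quadratic forms]\label{lem:quad}
Let $B$ be a $d\times d$ matrix of operator norm at most one, with $(B,W)$
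independent of $X$. Then $x_1^\top BC_1x_1/n\approx\theta_1\tr(BP)/n$. In
particular, $1/(1+q_1)\approx b$.
\end{lemma}

\begin{lemma}[Averaging over one sample]\label{lem:avg}
The fourth moments of $\|w\|$, $\|w_-\|$ and $r$ are $O(1)$, and $w\approx w_-$.
If $\E\|v\|^4=O(1)$ and $x_1$ is independent of $(v,w_-,W,\theta,\ep_1)$, then
\[
\E\Big[\frac{r}{1+q_1}\,x_1^\top Pv\Big]\approx b\,\E\ip{P\theta-w}{v}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
The normal equations of ridge regression, multiplied by $W^\top$, read
$\lam w=n^{-1}\sum_j(y_j-x_j^\top w)Px_j$. Take the inner product with
$v\in\{\theta,P'\theta,w'\}$. Both $w$ and $v$ are invariant under permutations
of the i.i.d.\ tuples $(x_j,\ep_j,x_j',\ep_j')$, so the $n$ summands have the
same mean. By \eqref{eq:loo},
\begin{equation}\label{eq:normal}
\lam\,\E\ip wv=\E\Big[\frac{r}{1+q_1}\,x_1^\top Pv\Big].
\end{equation}
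If $v$ does not involve $x_1$, Lemma~\ref{lem:avg} turns this into
$(\lam+b)\E\ip wv\approx b\,\E\ip{P\theta}v$. Multiplying by $\theta_1$ and
using \eqref{eq:scalars}, we get
\begin{equation}\label{eq:mean}
\E\ip wv\approx m\,\E\ip{P\theta}{v}.
\end{equation}
Apply this with $v=\theta$ and $v=P'\theta$. Lemma~\ref{lem:proj} and the
symmetry between the two copies give
\begin{equation}\label{eq:first}
\E\ip{w'}\theta=\E\ip w\theta\approx\alpha^2\pi m,\qquad
\E\ip{w'}{P\theta}=\E\ip w{P'\theta}\approx\alpha^2\rho m .
\end{equation}

(1) \emph{Independent samples, $s\notin U$.} Here $w'$ does not involve $x_1$,
so \eqref{eq:mean} also applies to $v=w'$. With \eqref{eq:freeze} and
\eqref{eq:first}, it gives $H_U\approx\alpha^2\rho m^2$, as claimed.

(2) \emph{Shared samples, $s\in U$.} Take $v=w'$ in \eqref{eq:normal}, and
expand $w'$ by \eqref{eq:loo}:
\[
\lam H_U=\E\Big[\frac{r}{1+q_1}\,x_1^\top Pw_-'\Big]
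+\E\Big[rr'\,\frac{x_1^\top PC_1'x_1/n}{(1+q_1)(1+q_1')}\Big].
\]
By Lemma~\ref{lem:avg} with $v=w_-'$, followed by $w_-'\approx w'$ and
\eqref{eq:first}, the first term is $\approx b(\alpha^2\rho m-H_U)$. For the
second term, apply Lemma~\ref{lem:quad} to the primed copy with $B=P$. Together
with Lemma~\ref{lem:proj}, this gives
$x_1^\top PC_1'x_1/n\approx\theta_1\delta\rho$. The factors $1/(1+q_1)$ and
$1/(1+q_1')$ lie in $(0,1]$ and are $\approx b$, so the whole fraction is
$\approx b^2\theta_1\delta\rho$. Since $\E(rr')^2=O(1)$, we obtain
\[
(\lam+b)H_U\approx b\,\alpha^2\rho m+b^2\theta_1\delta\rho\,\E[rr'].
\]
Multiplying by $\theta_1$ gives
$H_U\approx\rho m^2(\alpha^2+\delta\,\E[rr'])$. Finally, integrating over $x_1$
and using $w_-\approx w$, $w'_-\approx w'$ and \eqref{eq:first},
\[
\E[rr']=\E\ip{\theta-w_-}{\theta-w_-'}+\E[\ep_1\ep_1']
\approx\alpha^2(1-2\pi m)+H_U+\one_l\,\sigma^2 .\qedhere
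\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Only algebra remains. Since $1-\delta\rho m^2\ge1-\ga m=b\ge\lam/(\lam+\ga)$, we
can solve \eqref{eq:key} without changing the order of the error. Writing
\[
g(\rho)=\frac{\rho m^2}{1-\delta\rho m^2},\qquad c=1+\delta-2\ga m,
\]
we find $H_U\approx\alpha^2\rho m^2$ if $s\notin U$, and
$H_U\approx(\alpha^2c+\one_l\,\sigma^2\delta)g(\rho)$ if $s\in U$. By
\eqref{eq:mobius}, $V_l\approx V_{li}\approx0$ and
\begin{equation}\label{eq:components}
\begin{gathered}
V_s\approx\alpha^2[cg(\pi^2)-\pi^2m^2],\qquad
V_i\approx\alpha^2\pi(1-\pi)m^2,\qquad
V_{sl}\approx\sigma^2\delta g(\pi^2),\\
V_{si}\approx\alpha^2[cg(\pi)-\pi(1-\pi)m^2-cg(\pi^2)],\qquad
V_{sli}\approx\sigma^2\delta[g(\pi)-g(\pi^2)].
\end{gathered}
\end{equation}

We now express these through resolvent moments. By \eqref{eq:scalars},
$1/\theta_1=(1-\ga m)/m$, so
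\begin{equation}\label{eq:lam}
\lam=\frac{(1-m)(1-\ga m)}{m}.
\end{equation}
The right side has derivative $-(1-\ga m^2)/m^2<0$ on $(0,\min(1,1/\ga))$, so
\eqref{eq:lam} determines $m$ in this interval. We have
$\theta_1-\lam\theta_2=-\partial_\lam m$ and
$1-2\lam\theta_1+\lam^2\theta_2=m+\lam\,\partial_\lam m$. Therefore
\begin{equation}\label{eq:moments}
\theta_1-\lam\theta_2=\frac{m^2}{1-\ga m^2},\qquad
1-2\lam\theta_1+\lam^2\theta_2=\frac{m^2(1+\ga-2\ga m)}{1-\ga m^2}.
\end{equation}
As $\ga+(1-\pi)\delta=\delta$, it follows that
\[
g(\pi)=\pi(\theta_1-\lam\theta_2),\qquad
cg(\pi)=\pi\big(1-2\lam\theta_1+\lam^2\theta_2
+(1-\pi)\delta(\theta_1-\lam\theta_2)\big).
\]
Next, by the remark after Definition~\ref{def},
\[
\tlam=\lam+\frac{1-\pi}{\pi\theta_1}
=\frac{(1-\pi m)(1-\delta\pi m)}{\pi m},\qquad 0<\pi m<\min(1,1/\delta).
\]
This is \eqref{eq:lam} with $(\delta,\tlam,\pi m)$ in place of $(\ga,\lam,m)$.
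The same replacement in \eqref{eq:moments} yields
\[
g(\pi^2)=\tth_1-\tlam\tth_2,\qquad cg(\pi^2)=1-2\tlam\tth_1+\tlam^2\tth_2 .
\]
Substituting these four expressions and $m=1-\lam\theta_1$ into
\eqref{eq:components} proves the theorem.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:proj}--\ref{lem:avg}}\label{app:lemmas}

For a deterministic matrix $A$ and vector $v$, expanding in the independent
coordinates of $x$ gives
\begin{align}
\Var(x^\top Ax)&\le(\kappa-1)\sum_aA_{aa}^2+\sum_{a<k}(A_{ak}+A_{ka})^2
\le(\kappa+1)\|A\|_F^2,\label{eq:var}\\
\E(x^\top v)^4&\le(\kappa+3)\|v\|^4.\label{eq:four}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Rotation invariance and $\tr P=p$ give $\E P=\pi I_d$. If $i\in U$, then $PP'=P$
and we are done. Otherwise $\E PP'=\pi^2I_d$ by independence. By invariance,
$\tr(PP')$ then has the law of $P_{11}+\dots+P_{pp}$. The $d$ diagonal entries
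of $P$ lie in $[0,1]$, are exchangeable, and have a constant sum. Their common
covariance is therefore nonpositive, and $\Var\tr(PP')\le p=O(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Note that $0\preceq C,C_j\preceq P/\lam$ and $CP=C$. Put $t(B)=\tr(BC)/n$ and
$t=t(I_d)\ge0$. Then $|t(B)|\le\ga/\lam$ and $t(PB)=t(B)$. By \eqref{eq:sm},
\[
|\tr B(C_j-C)|\le\frac{\|C_jx_j\|^2}{n(1+q_j)}
\le\frac{q_j}{\lam(1+q_j)}\le\frac1\lam .
\]
Also, $x_j$ is independent of $BC_j$, and $\|BC_j\|_F^2\le p/\lam^2$. Hence
\eqref{eq:var} gives, uniformly in $j$,
\begin{equation}\label{eq:conc}
x_j^\top BC_jx_j/n\approx\tr(BC_j)/n\approx t(B).
\end{equation}
The definition of $C$ implies $P=\lam C+n^{-1}\sum_jCx_jx_j^\top P$. Multiply by
$B/n$ and take the trace. Using \eqref{eq:sm}, and then \eqref{eq:conc} for the
matrices $PB$ and $I_d$, we get
\begin{equation}\label{eq:trace}
\frac{\tr(BP)}n=\lam t(B)+\frac1n\sum_{j=1}^n\frac{x_j^\top PBC_jx_j/n}{1+q_j}
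\approx\Big(\lam+\frac1{1+t}\Big)t(B).
\end{equation}
Let $h(u)=\lam u+u/(1+u)$. For $B=I_d$, \eqref{eq:trace} says $h(t)\approx\ga$,
while $h(\ga\theta_1)=\ga$ by \eqref{eq:scalars}. Since $h$ has slope at least
$\lam$ on $[0,\infty)$, we conclude that $t\approx\ga\theta_1$. For general $B$,
\eqref{eq:trace} now gives $\tr(BP)/n\approx(\lam+b)t(B)=t(B)/\theta_1$.
Combining this with \eqref{eq:conc} proves the first claim. Taking $B=I_d$ gives
$q_1\approx\ga\theta_1$, and hence the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Comparing each ridge objective with its value at $\beta=0$ shows that
$\lam\|w\|^2$ and $\lam\|w_-\|^2$ are at most $n^{-1}\sum_jy_j^2$. We have
$\E y_j^4=O(1)$ by \eqref{eq:four} and $\E\|\theta\|^4=O(1)$. Thus $\|w\|$ and
$\|w_-\|$ have bounded fourth moments. By \eqref{eq:four}, so do $r$ and
$x_1^\top Pv$. Next, \eqref{eq:loo} gives $\|w-w_-\|\le|r|\,\|x_1\|/(\lam n)$.
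Since $\E\|x_1\|^4\le\kappa d^2$, Cauchy--Schwarz shows that $w\approx w_-$.

The product $r\,x_1^\top Pv$ has bounded second moment, so Lemma~\ref{lem:quad}
lets us replace $1/(1+q_1)$ by $b$. Integrating over $x_1$ alone gives
$\E_{x_1}[rx_1]=\theta-w_-$. As $Pw_-=w_-$,
\[
\E\Big[\frac{r}{1+q_1}\,x_1^\top Pv\Big]\approx b\,\E[r\,x_1^\top Pv]
=b\,\E\ip{P\theta-w_-}v\approx b\,\E\ip{P\theta-w}v .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The law of $\theta$ was used only through $\E\|\theta\|^2=\alpha^2$ and
$\E\|\theta\|^4=O(1)$. Apart from $WW^\top=I_p$, the law of $W$ was used only in
Lemma~\ref{lem:proj}. For uniform coordinate selection, $P$ and $P'$ are
diagonal, and the proof of that lemma holds with permutations in place of
rotations.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adlam and Pennington(2020)]{AP}
B.~Adlam and J.~Pennington. Understanding double descent requires a fine-grained
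bias-variance decomposition. \emph{NeurIPS}, 2020. arXiv:2011.03321.

\bibitem[Atanasov et~al.(2024)]{AZP}
A.~Atanasov, J.~A. Zavatone-Veth, and C.~Pehlevan. Scaling and renormalization
in high-dimensional regression. arXiv:2405.00592, 2024.

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional
Random Matrices}. Springer, second edition, 2010.

\bibitem[Couillet et~al.(2012)]{CHD}
R.~Couillet, J.~Hoydis, and M.~Debbah. Random beamforming over quasi-static and
fading channels: a deterministic equivalent approach. \emph{IEEE Transactions on
Information Theory}, 58(10), 2012.

\bibitem[El~Karoui et~al.(2013)]{EBBLY}
N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression
with high-dimensional predictors. \emph{PNAS}, 110(36), 2013.

\bibitem[Koriyama et~al.(2024)]{KPDTB}
T.~Koriyama, P.~Patil, J.-H. Du, K.~Tan, and P.~C. Bellec. Precise asymptotics
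of bagging regularized M-estimators. arXiv:2409.15252, 2024.

\bibitem[LeJeune et~al.(2020)]{LJB}
D.~LeJeune, H.~Javadi, and R.~G. Baraniuk. The implicit regularization of
ordinary least squares ensembles. \emph{AISTATS}, 2020. arXiv:1910.04743.

\bibitem[LeJeune et~al.(2022)]{LPJBT}
D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani.
Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

\bibitem[Lin and Dobriban(2021)]{LD}
L.~Lin and E.~Dobriban. What causes the test error? Going beyond bias-variance
via ANOVA. \emph{Journal of Machine Learning Research}, 22(155):1--82, 2021.
arXiv:2010.05170.

\bibitem[Loureiro et~al.(2022)]{LGRSK}
B.~Loureiro, C.~Gerbelot, M.~Refinetti, G.~Sicuro, and F.~Krzakala.
Fluctuations, bias, variance \& ensemble of learners: exact asymptotics for
convex losses in high-dimension. \emph{ICML}, 2022.

\bibitem[Marchenko and Pastur(1967)]{MP}
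V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of
random matrices. \emph{Mathematics of the USSR-Sbornik}, 1(4), 1967.

\bibitem[Patil and LeJeune(2023)]{PL}
P.~Patil and D.~LeJeune. Asymptotically free sketched ridge ensembles: risks,
cross-validation, and tuning. arXiv:2310.04357, 2023.

\bibitem[Rocks and Mehta(2022)]{RoM}
J.~W. Rocks and P.~Mehta. Bias-variance decomposition of overparameterized
regression with random linear features. arXiv:2203.05443, 2022.

\bibitem[Ruben and Pehlevan(2023)]{RP}
B.~S. Ruben and C.~Pehlevan. Learning curves for noisy heterogeneous
feature-subsampled ridge ensembles. \emph{NeurIPS}, 2023. arXiv:2307.03176.

\bibitem[Rubio and Mestre(2011)]{RM}
F.~Rubio and X.~Mestre. Spectral convergence for a general class of random
matrices. \emph{Statistics \& Probability Letters}, 81(5), 2011.

\bibitem[Silverstein and Bai(1995)]{SB}
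J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of
a class of large dimensional random matrices. \emph{Journal of Multivariate
Analysis}, 54(2), 1995.

\bibitem[Sobol'(2001)]{Sobol}
I.~M. Sobol'. Global sensitivity indices for nonlinear mathematical models and
their Monte Carlo estimates. \emph{Mathematics and Computers in Simulation},
55, 2001.

\end{thebibliography}

\end{document}
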